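\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\I}{\mathbb I}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title[The narrowest band]{The narrowest confidence band for a copula based on the local linear kernel estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether smoothing narrows a simultaneous confidence band of fixed level for a copula, and which bandwidth $h$ narrows it most. For the local linear kernel estimator we expand the coverage probability to second order. Smoothing gains a term of order $\sqrt h$, whose constant involves a three-dimensional Bessel process, and the bias costs a term of order $nh^4$. The best bandwidth is therefore of order $n^{-2/7}$, in place of the usual $n^{-1/3}$, and the relative gain over the empirical copula is of order $n^{-1/7}$. Under tail dependence this order is reached if and only if the bandwidth is shrunk near the boundary with exponent at least $3/7$. A multiplier critical value is accurate enough to realize the gain.
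\end{abstract}
\maketitle

\section{Introduction}

Let $(X,Y)$ be a random vector whose marginal distribution functions $F$ and $G$ are continuous. Its copula is
$$C(u,v)=\PP(U\le u,V\le v),\qquad (U,V)=(F(X),G(Y)).$$
Given $n$ independent copies of $(X,Y)$, let $\hat U_i,\hat V_i$ be the marginal ranks divided by $n+1$. The distribution function $\hat C_n$ of the points $(\hat U_i,\hat V_i)$ is the empirical copula of Deheuvels \cite{De}, up to $O(1/n)$.

Ba, Seck and Lo \cite{BSL} centre simultaneous confidence bands for $C$ at a kernel estimator and allow a whole range of bandwidths. The width of their bands does not depend on the bandwidth. This raises the question studied here: \emph{at a given confidence level, is the band around the kernel estimator narrower than the band around $\hat C_n$, and for which bandwidth is it narrowest?}

First order theory cannot decide. Omelka, Gijbels and Veraverbeke \cite{OGV} showed that kernel copula processes with $h=O(n^{-1/3})$ have the same weak limit as the empirical copula process. The same holds for the empirical beta copula \cite{SST}. For ordinary distribution functions, first order results are given in \cite{MS,WCY}, and Hjort and Walker \cite{HW} show that $n^{-1/4}$ is the largest order of bandwidth for which the smoothed estimator stays in the Kolmogorov--Smirnov band.

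The second order results known to us concern squared error. They go back to Azzalini \cite{Az} and Reiss \cite{Re}, and to Chen and Huang \cite{CH} for copulas. They give a bandwidth of order $n^{-1/3}$ and a relative gain of the same order. The simulations in \cite{OGV} show that smoothing can also reduce the supremum error, and that this error is more sensitive to $h$. We know of no expansion explaining this, even for a univariate distribution function.

We now define the estimator. Let $k$ be a bounded symmetric probability density supported in $[-1,1]$, with variance $\mu_2$. For $0<a\le1/2$ its local linear version is
$$k_{u,a}(x)=\frac{k(x)(a_2-a_1x)}{a_0a_2-a_1^2}\,\I\Big\{\frac{u-1}a<x<\frac ua\Big\},\qquad a_j=\int_{(u-1)/a}^{u/a}x^jk(x)\,dx .$$
This kernel has integral one, first moment zero and uniformly bounded $L^1$ norm. It equals $k$ when $a\le\bar u:=\min(u,1-u)$. Fix a shrinkage exponent $\alpha\ge0$, put $b(u)=\bar u^{\alpha}$, and for $0\le h\le1/2$ let
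$$S_hf(u,v)=\iint f\big(u-hb(u)x,\,v-hb(v)y\big)\,k_{u,hb(u)}(x)\,k_{v,hb(v)}(y)\,dx\,dy .$$
A coordinate with zero bandwidth is left unsmoothed. The estimator is
\begin{equation}\label{est}
\hat C_{n,h}=S_h\hat C_n .
\end{equation}
For $\alpha=0$ it is the estimator of \cite{CH}, computed from ranks. For $\alpha>0$ it is the shrunken estimator of \cite{OGV} in the form used in \cite{BSL}, where the boundary weights are computed at the shrunken bandwidth.

Our main result is a second order expansion for the law of the supremum error of \eqref{est}. Two effects compete. Smoothing cuts off the cusp of the error process at its maximum, which gains a term of order $\sqrt h$, much more than the pointwise gain of order $h$. The normalized bias is of order $\sqrt n h^2$, but by symmetry only its square matters. The first effect is a relative of the discretization error of the Brownian maximum, described through the Bessel process by Asmussen, Glynn and Pitman \cite{AGP}; see also \cite{DL}. We borrow their path decomposition. The main work is to carry it to a two-parameter field whose maximum is conditioned to lie at a given level.

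Section 2 states the results and applies them to common copula families and to a computable band. Section 3 proves the theorems from two propositions, which are established in Appendices A and B.

\section{Main results and applications}

\subsection{Results}
Subscripts on $C$ denote partial derivatives, $c=C_{12}$ is the density, and $K_\delta=[\delta,1-\delta]^2$. We write $\|\cdot\|$ for the supremum norm on $[0,1]^2$ and $\|\cdot\|_K$ for that on $K$. The following conditions are assumed throughout.
\begin{itemize}
\item[$(H_1)$] $C_1,C_{11}$ are continuous on $(0,1)\times[0,1]$, $C_2,C_{22}$ on $[0,1]\times(0,1)$, and $c$ on $(0,1)^2$. For some $M$,
$$|C_{11}|+c\le \frac M{u(1-u)},\qquad |C_{22}|+c\le \frac M{v(1-v)}.$$
\item[$(H_2)$] On $(0,1)^2$, $C$ is four times continuously differentiable and $c>0$. For some $N$, the function $1/c$ and the derivatives of $C$ up to order four are $O(\delta^{-N})$ on $K_\delta$.
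\end{itemize}
Condition $(H_1)$ is that of Segers \cite{Se}. Let $\B$ be a $C$-Brownian bridge. The limit of the empirical copula process is
$$\G(u,v)=\B(u,v)-C_1(u,v)\B(u,1)-C_2(u,v)\B(1,v).$$
Put $\Phi(t)=\PP(\|\G\|\le t)$, and let $\tau$ be the almost surely unique maximizer of $|\G|$. Define
\begin{align*}
s(u,v)&=\sqrt{b(u)C_1(1-C_1)}+\sqrt{b(v)C_2(1-C_2)},\\
m(u,v)&=\tfrac12\mu_2\{b(u)^2C_{11}+b(v)^2C_{22}\},\\
\rho&=\E\min_{x\in\mathbb R}\int R(x-y)k(y)\,dy .
\end{align*}
Here $(R(x))_{x\ge0}$ and $(R(-x))_{x\ge0}$ are independent three-dimensional Bessel processes started at $0$. Since $R$ vanishes only at $0$ and tends to infinity, $0<\rho<\infty$. Let $\pi_s$ be the density of the measure $\E[s(\tau);\|\G\|\in dt]$, and let
\begin{equation}\label{Gam}
\Gamma(t)=\lim_{\delta\downarrow0}\lim_{\lambda\to0}\lambda^{-2}\big\{\PP(\|\G\|_{K_\delta}\le t)-\PP(\|\G+\lambda m\|_{K_\delta}\le t)\big\}.
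\end{equation}
Finally, set
$$T_{n,h}=\sqrt n\,\|\hat C_{n,h}-C\|,\qquad B_{n,h}=\sqrt n\,(S_hC-C).$$

\begin{theorem}\label{t1}
The functions $\Phi'$, $\pi_s$ and $\Gamma$ exist and are continuous on $(0,\infty)$. The first two are positive, and $\Gamma$ is positive unless $C(u,v)=uv$. There is $N$ such that, for every $\varepsilon>0$,
\begin{multline}\label{main}
\PP(T_{n,h}\le t)=\Phi(t)+\rho\,\pi_s(t)\sqrt h-\Gamma(t)\,nh^4\\
+o(\sqrt h+nh^4)+O(n^{-1/4}\log^Nn),
\end{multline}
uniformly over $t\in[\varepsilon,1/\varepsilon]$ and $0\le h\le n^{-1/4-\varepsilon}$ with $\|B_{n,h}\|\le t-\varepsilon$.
\end{theorem}

Fix a level $p\in(0,1)$ and let $w_n(h)$ be the $p$-quantile of $T_{n,h}$. Then $\hat C_{n,h}\pm w_n(h)/\sqrt n$ is the narrowest band of constant nonrandom width around $\hat C_{n,h}$ that covers $C$ with probability at least $p$. The value $h=0$ gives the band around the empirical copula. Put
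$$q=\Phi^{-1}(p),\qquad \kappa=\frac{\rho\,\pi_s(q)}{\Phi'(q)}=\rho\,\E\big[s(\tau)\,\big|\,\|\G\|=q\big],\qquad \gamma=\frac{\Gamma(q)}{\Phi'(q)} .$$

\begin{theorem}\label{t2}
Let $C$ differ from the independence copula. Suppose that $\alpha>3/7$, or that $C$ has bounded second order derivatives. Then $w_n(0)=q+O(n^{-1/4}\log^Nn)$ and, locally uniformly in $x\ge0$,
\begin{equation}\label{prof}
w_n(xn^{-2/7})=w_n(0)+\big(\gamma x^4-\kappa\sqrt x+o(1)\big)n^{-1/7}.
\end{equation}
Moreover there is $h_0>0$, not depending on $n$, such that
$$\inf_{0\le h\le h_0}w_n(h)=w_n(0)-\Big(\frac78+o(1)\Big)\,\kappa\Big(\frac{\kappa}{8\gamma n}\Big)^{1/7}.$$
A sequence $h_n\in[0,h_0]$ attains this infimum up to $o(n^{-1/7})$ if and only if
$$h_n\sim h_n^*:=\Big(\frac{\kappa}{8\gamma n}\Big)^{2/7}.$$
\end{theorem}

\begin{remark}
To match the width of the best smoothed band, the empirical copula needs an additional number of observations of order $n^{6/7}$. A bandwidth of order $n^{-1/3}$ gains only a term of order $n^{-1/6}$ in $w_n$, a vanishing fraction of what is available. The band is wider than the unsmoothed one when $h/h_n^*$ tends to a limit larger than $8^{2/7}$.
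\end{remark}

\begin{remark}
Widths have to be compared at a fixed level. The variable $T_{n,h}-\|B_{n,h}\|$ is bounded in probability. So when $\|B_{n,h}\|=o(\sqrt{\log\log n})$, every positive multiple of $\sqrt{\log\log n/n}$ gives coverage tending to one. In particular, coverage does not fall to zero below a critical multiple, as is asserted in \cite[Theorem 2.3]{BSL}.
\end{remark}

The threshold $3/7$ is sharp. Call $C$ \emph{tail dependent} if, for $C$ or for its survival copula, the limit $\Lambda(x,y)=\lim_{r\downarrow0}C(rx,ry)/r$ exists for all $x,y>0$ and is not identically zero.

\begin{theorem}\label{t3}
Let $C$ be tail dependent and $0\le\alpha\le3/7$. There is $h_0>0$ such that the gain $w_n(0)-\inf_{0\le h\le h_0}w_n(h)$ is of exact order $n^{-(1-\alpha)/4}$ if $\alpha>0$, and is $O(n^{-1/4}\log^Nn)$ if $\alpha=0$.
\end{theorem}

The best shrinkage factor is raised as an open question in \cite{OGV}. For the order of the gain in width, and among powers of $\bar u$, Theorems \ref{t2} and \ref{t3} answer it: under tail dependence the best exponents are exactly those with $\alpha\ge3/7$.

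\subsection{Examples and data-driven applications}

\subsubsection{Parametric families}
A Frank copula has a smooth positive density on the closed square. Theorem \ref{t2} applies to it for every $\alpha\ge0$.

Condition $(H_1)$ holds for the Gaussian and Gumbel copulas by \cite[Examples 5.1 and 5.3]{Se}. For the Clayton copula with parameter $\theta>0$ it follows from
$$C_{11}=-(1+\theta)C_1\{1-(C/u)^\theta\}/u,\qquad c=(1+\theta)(C/u)^\theta C_2/u .$$
In all three families $(H_2)$ can be read from the explicit density. Apart from independence, they are therefore covered by Theorem \ref{t2} when $\alpha>3/7$, which includes the value $1/2$ used in \cite{OGV,BSL}. The Clayton and Gumbel copulas are tail dependent, so Theorem \ref{t3} describes what happens with less shrinkage.

\subsubsection{A computable band}
The quantile $w_n(h)$ depends on $C$. We estimate it by the multiplier method of R\'emillard and Scaillet \cite{RS}, with smoothing and an estimated bias added. Let $\zeta_i$ be independent standard normal variables, independent of the data, and put
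$$\hat\B(u,v)=n^{-1/2}\sum_{i=1}^n\zeta_i\big(\I\{\hat U_i\le u,\hat V_i\le v\}-\hat C_n(u,v)\big).$$
Define $\hat\G$ and $\hat m$ like $\G$ and $m$, replacing $\B$ by $\hat\B$ and the derivatives of $C$ by central difference quotients of $\hat C_n$. The step is $n^{-1/6}$, shortened where needed to stay in the square. Put
$$\delta_n=(\log n)^{-2},\qquad K=K_{\delta_n}.$$
Let $\hat w_n(h)$ be the $p$-quantile, given the data, of the maximum of $|S_h\hat\G+\sqrt nh^2\hat m|$ over $K\cap(n^{-1}\mathbb Z)^2$.

\begin{theorem}\label{t4}
Assume the conditions of Theorem \ref{t2}, and let $h=h_n=O(n^{-2/7})$ be nonrandom. For some $N$ and all large $n$, we have $|\hat w_n(h)-w_n(h)|\le n^{-1/6}\log^Nn$ with probability at least $1-1/n$. Moreover
$$\PP\big(\|\hat C_{n,h}-C\|\le \hat w_n(h)/\sqrt n\big)=p+O(n^{-1/6}\log^Nn).$$
\end{theorem}

Both errors are $o(n^{-1/7})$, so the gain in \eqref{prof} is not paid for by a loss of coverage.

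\subsection{Concluding remarks}
Squared error and confidence bands call for bandwidths of different orders, and smoothing helps a band more than the squared error theory suggests. Our results are asymptotic and concern a fixed copula. We have no closed form for $\rho$, $\kappa$ or $\gamma$, and we do not treat bandwidths selected from the data.

\section{Proofs}

The error splits into a stochastic term and a bias:
\begin{equation}\label{dec}
\sqrt n(\hat C_{n,h}-C)=S_h\{\sqrt n(\hat C_n-C)\}+B_{n,h}.
\end{equation}
The operators $S_h$ are uniformly bounded for $\|\cdot\|$.

Below, $\varepsilon>0$ is fixed and $t\in[\varepsilon,1/\varepsilon]$. The positive constants $M,N,c_0$ may change from line to line. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$. We write $\xi\lesssim a$, or $\xi=\tO(a)$, if $|\xi|\le a\log^Nn$ for large $n$ outside a negligible event. All such bounds are uniform in the parameters involved, so polynomially many hold simultaneously. They pass to expectations, because the second moments of our variables grow at most polynomially in $n$.

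By $(H_2)$, the derivatives of $C$ up to order four, and the reciprocals of $c$, $b$, $C_j$ and $1-C_j$, are $\tO(1)$ on $K_{\delta_n/4}$.

Let $W$ be an isonormal Gaussian process on $L^2(dC)$. For $z=(u,v)$ we may write $\G(z)=W(g_z)$, where
$$g_z=\I\{U\le u,V\le v\}-C(z)-C_1(z)(\I\{U\le u\}-u)-C_2(z)(\I\{V\le v\}-v).$$
We use three facts, based on standard Gaussian theory \cite{Bo}.

\smallskip\noindent\textbf{(G.i) Continuity.} If $u(1-u)\le u'(1-u')$, then $(H_1)$ gives
$$|C_1(z)-C_1(z')|\le\min\{1,M|z-z'|/(u(1-u))\},$$
and similarly for $C_2$. Hence $\E(\G(z)-\G(z'))^2\le M|z-z'|$. Since $\G$ vanishes on the boundary, Dudley's bound and Gaussian concentration give
\begin{equation}\label{bd}
\PP\Big(\sup_{z\notin K_\delta}|\G(z)|\ge\varepsilon\Big)\le Me^{-c_0/\delta}.
\end{equation}
This is negligible for $\delta=2\delta_n$. The same two tools give the following. If a centred Gaussian field on a subset of $[0,1]^d$ has standard deviation $\lesssim a$, with $a\ge1/n$, and increments of standard deviation $\lesssim|z-z'|^{1/2}$, then its supremum is $\lesssim a$. In particular $\|S_h\G-\G\|_K\lesssim\sqrt h$ for $1/n\le h\le n^{-1/5}$.

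\smallskip\noindent\textbf{(G.ii) Anti-concentration.} Let $\|\cdot\|'\le2\|\cdot\|$ be a seminorm. The function $t\mapsto\PP(\|\G\|'\le t)$ is log-concave and at least $\Phi(t/2)>0$. It is therefore Lipschitz on $[\varepsilon,\infty)$, with a constant independent of the seminorm.

\smallskip\noindent\textbf{(G.iii) Shifts.} Let $f$ have compact support in $(0,1)^2$ and be the double integral of a bounded function $f_{12}$. Put
$$I(f)=W(f_{12}/c),\qquad \nu(f)=\E I(f)^2=\iint f_{12}^2/c .$$
The marginal integrals of $f_{12}$ vanish, so $\E[\G(z)I(f)]=f(z)$. By the Cameron--Martin formula, the law of $\G+f$ is obtained from that of $\G$ by the density $L_f=e^{I(f)-\nu(f)/2}$. Also $\G=Zf+\Y$, where $Z=I(f)/\nu(f)$ is independent of $\Y$.

\smallskip
By (G.iii), the variables $\pm\G(z)$ for interior $z$ are pairwise distinct. So $|\G|$ has almost surely a unique maximizer on the square and on each $K_\delta$ \cite[Lemma 2.6]{KP}.

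Let $\chi_\delta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $K_{\delta/2}$, supported in $K_{\delta/4}$, with derivatives of order $j$ bounded by $M\delta^{-j}$. Then $\nu(\chi_\delta)$ and $\nu(\chi_\delta m)$ are $O(\delta^{-N})$. Taking $f=\chi_\delta$ in (G.iii) gives
\begin{equation}\label{split}
\G=\Y+Z\ \text{ on }K_{\delta/2},\qquad y_\pm:=\max_{K_\delta}(\pm\Y).
\end{equation}
The distribution function $\Psi$ of $Z$ has first and second derivatives $O(\delta^{-N})$. The sum $y_++y_-$ is the range of $\G$ on $K_\delta$, to which (G.ii) applies.

\begin{lemma}\label{l1}
For every bounded measurable $\psi$, the measure $\E[\psi(\tau);\|\G\|\in dt]$ has a continuous density $\pi_\psi$ on $(0,\infty)$. Both $\Phi'=\pi_1$ and $\pi_s$ are positive. The limit \eqref{Gam} exists and is continuous. For $|\lambda|\le\delta^N$, with $N$ large enough,
\begin{equation}\label{quad}
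\PP(\|\G+\lambda m\|_{K_\delta}\le t)=\PP(\|\G\|_{K_\delta}\le t)-\lambda^2\{\Gamma(t)+O(\delta)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $|\psi|\le1$. By \eqref{split} and symmetry, the corresponding measure for the restriction of $\G$ to $K_\delta$ has density
$$\pi_{\psi,\delta}(t)=2\,\E\big[\psi(\operatorname{argmax}_{K_\delta}\Y)\,\Psi'(t-y_+)\,\I\{y_++y_-<2t\}\big].$$
By (G.ii), this function is Lipschitz on $[\varepsilon,\infty)$ with constant $O(\delta^{-N})$. For $\delta'\in[\delta/2,\delta]$, the measures for $\delta$ and $\delta'$ differ on $[\varepsilon,\infty)$ by $O(e^{-c_0/\delta})$ in total variation, by \eqref{bd}. Averaging over $[t,t+\delta^{N+1}]$ gives $\pi_{\psi,\delta}-\pi_{\psi,\delta'}=O(\delta)$. Summing over dyadic scales, we get $\pi_{\psi,\delta}=\pi_\psi+O(\delta)$ for a continuous $\pi_\psi$, which is the required density.

The function $\Phi$ is log-concave, less than $1$, and tends to $1$. Hence $\Phi'>0$. For $\psi=\I_{K_\delta}$ we have $\pi_{\psi,\delta}=\pi_{1,\delta}$, so $\pi_\psi=\Phi'+O(\delta)$. Since $s$ is bounded away from zero on $K_\delta$, it follows that $\pi_s>0$.

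Write $I=I(\chi_\delta m)$ and $\nu=\nu(\chi_\delta m)$. By (G.iii) and symmetry, for $\lambda^2\nu\le1$,
\begin{align*}
\PP(\|\G+\lambda m\|_{K_\delta}\le t)&=\E\big[e^{-\lambda^2\nu/2}\cosh(\lambda I);\|\G\|_{K_\delta}\le t\big]\\
&=\PP(\|\G\|_{K_\delta}\le t)-\lambda^2\Gamma_\delta(t)+O(\lambda^4\nu^2),
\end{align*}
where $\Gamma_\delta(t)=\frac12\E[\nu-I^2;\|\G\|_{K_\delta}\le t]$ is continuous. Take $\lambda=\delta^N$ with $N$ so large that $\lambda^2\nu^2=O(\delta)$ and $|\lambda m|\le\varepsilon/2$ on $K_{\delta/2}$. By \eqref{bd}, replacing $\delta$ by $\delta'\in[\delta/2,\delta]$ changes both probabilities by $O(e^{-c_0/\delta})$. Thus $\Gamma_\delta-\Gamma_{\delta'}=O(\delta)$, and summing again gives $\Gamma_\delta=\Gamma+O(\delta)$.
\end{proof}

The next lemma is a strict form of Anderson's inequality. It needs information on the shift in one region only. This matters because $m$ need not be a Cameron--Martin shift of $\G$.

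\begin{lemma}\label{l2}
Let $\X=Zf+\Y$ be a continuous process on a compact subset of the plane, where $Z\sim N(0,\varsigma^2)$, $\varsigma>0$, is independent of the centred Gaussian process $\Y$, and $\operatorname{Var}\Y(z)\le\bar\sigma^2$. Let $0\le f\le1$, with $f(z_0)=1$ for some $z_0$. If a function $B$ satisfies $B\ge\lambda\ge0$ on $\{f>0\}$, then
$$\PP(\sup|\X+B|\le t)\le e^{-c_0\lambda^2}\,\PP(\sup|\X|\le t),$$
where $c_0>0$ depends only on $\varsigma$, $\bar\sigma$ and an upper bound for $t$.
\end{lemma}

\begin{proof}
It suffices to treat finite sets containing $z_0$. Write $\Y=Dy$, where $D$ is a matrix and $y$ is a standard normal vector with density $\varphi$. Then $\max|Dy|\le\bar\sigma|y|$. For a function $e$, let $J(e)=\{x:\max|xf+e|\le t\}$. This is an interval of length at most $2t$. Let $P_Z$ be the law of $Z$.

Fix $y,y'$ such that $J=J(Dy+B)$ and $J'=J(Dy'-B)$ have positive mass. We have $(J+J')/2\subset J(D(y+y')/2)$. Let $x(\cdot)$ and $x'(\cdot)$ be the quantile functions of $P_Z$ conditioned on $J$ and on $J'$. Changing variables along $(x+x')/2$, and using the arithmetic-geometric mean inequality and then Jensen's inequality, we get
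\begin{equation}\label{pl}
\frac{P_Z((J+J')/2)}{\sqrt{P_Z(J)P_Z(J')}}\ge\int_0^1e^{(x(w)-x'(w))^2/8\varsigma^2}dw\ge e^{\Delta^2/8\varsigma^2},
\end{equation}
where $\Delta$ is the difference of the two conditional means.

Suppose that $\bar\sigma|y-y'|\le\lambda$. Then $(Dy+B)-(Dy'-B)\ge\lambda$ on $\{f>0\}$, so both endpoints of $J'$ exceed those of $J$ by at least $\lambda$. The conditional mean increases with each endpoint. Under translation of the interval, its derivative is $1-\operatorname{Var}(Z\mid Z\in J)/\varsigma^2$. This is continuous and positive, and tends to $1$ as the interval shrinks or moves to infinity. It is thus bounded below over intervals of length at most $2t$. Hence $|\Delta|\ge c_0\lambda$.

If instead $\bar\sigma|y-y'|>\lambda$, use $\varphi((y+y')/2)=e^{|y-y'|^2/8}\sqrt{\varphi(y)\varphi(y')}$. In both cases, $H_B(y)=\varphi(y)P_Z(J(Dy+B))$ satisfies
$$H_0\big((y+y')/2\big)\ge e^{c_0\lambda^2}\sqrt{H_B(y)H_{-B}(y')} .$$
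The Pr\'ekopa--Leindler inequality gives $\int H_0\ge e^{c_0\lambda^2}(\int H_B\int H_{-B})^{1/2}$. The last two integrals are equal by symmetry.
\end{proof}

\begin{corollary}\label{c1}
Let $C$ differ from the independence copula. Then $\Gamma>0$, and there is $h_0>0$ such that, for large $n$ and $h\le h_0$,
\begin{equation}\label{and}
\PP(\|S_h\G+B_{n,h}\|_K\le t)\le e^{-c_0nh^4}\,\PP(\|S_h\G\|_K\le t).
\end{equation}
\end{corollary}

\begin{proof}
If $m\equiv0$, then $C-uv$ solves an elliptic equation with zero boundary values, and vanishes by the maximum principle. So $m(z_0)\ne0$ at some interior point. Choose a smooth $f$, with $0\le f\le1$, equal to $1$ near $z_0$ and supported in a small neighbourhood of $z_0$. Write $\G=Zf+\Y$ as in (G.iii).

Apply Lemma \ref{l2} on $K_\delta$ with $B=\pm\lambda m$. This gives $\Gamma(t)\ge c_0\Phi(t)$. For small $h$, the function $S_hf$ takes values in $[0,1]$ and equals $1$ at $z_0$. On its support, $S_hC-C=h^2(m+O(h))$ has constant sign and modulus at least $c_0h^2$. Lemma \ref{l2}, applied to $S_h\G=ZS_hf+S_h\Y$, gives \eqref{and}.
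\end{proof}

The following two propositions describe the stochastic term of \eqref{dec}.

\begin{proposition}\label{p1}
Uniformly in $t\in[\varepsilon,1/\varepsilon]$ and $n^{-1/2}\le h\le n^{-1/5}$,
$$\PP(\|S_h\G\|_K\le t)=\Phi(t)+\{\rho\,\pi_s(t)+o(1)\}\sqrt h .$$
\end{proposition}

\begin{proposition}\label{p2}
For each $n$, the sample and $\G$ can be defined on one probability space so that $\|\sqrt n(\hat C_n-C)-\G\|\lesssim n^{-1/4}$.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Only \eqref{main} remains to be proved. Let $e_n=n^{-1/4}\log^Nn$. By \eqref{dec} and Proposition \ref{p2}, for all $h\le1/2$,
\begin{equation}\label{up}
\PP(T_{n,h}\le t)\le\PP(\|S_h\G+B_{n,h}\|_K\le t+e_n)+O(n^{-1}).
\end{equation}
Let $h$ be as in the theorem. By \eqref{bd}, we have $|S_h\G|\le\varepsilon/2$ on the complement of $K$, outside a negligible event. Since $\|B_{n,h}\|\le t-\varepsilon$, also
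\begin{equation}\label{low}
\PP(T_{n,h}\le t)\ge\PP(\|S_h\G+B_{n,h}\|_K\le t-e_n)-O(n^{-1}).
\end{equation}
If $h<n^{-1/2}$, then $\|S_h\G+B_{n,h}-\G\|_K\lesssim n^{-1/4}$, and \eqref{main} follows from (G.ii).

Now let $h\ge n^{-1/2}$. Put $\lambda=\sqrt nh^2\le n^{-2\varepsilon}$ and $f=\chi_{\delta_n}m$. On $K$, Taylor's formula gives $B_{n,h}=\lambda S_hf+\tO(\lambda h)$, and this error can be absorbed in $e_n$. Let $\bar L=(L_{\lambda f}+L_{-\lambda f})/2$. By (G.iii) and symmetry,
$$\PP(\|S_h(\G+\lambda f)\|_K\le t)=\PP(\|S_h\G\|_K\le t)+\E[\bar L-1;\|S_h\G\|_K\le t].$$
We have $\E(\bar L-1)^2=\cosh(\lambda^2\nu(f))-1\lesssim\lambda^4$. By (G.i) and (G.ii), the events $\{\|S_h\G\|_K\le t\}$ and $\{\|\G\|_K\le t\}$ differ with probability $\lesssim\sqrt h$. The Cauchy--Schwarz inequality and \eqref{quad} now give
$$\E[\bar L-1;\|S_h\G\|_K\le t]=\E[\bar L-1;\|\G\|_K\le t]+\tO(\lambda^2h^{1/4})=-\lambda^2\{\Gamma(t)+o(1)\}.$$
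Add Proposition \ref{p1}, and evaluate the result at $t\pm e_n$ in \eqref{up} and \eqref{low}. Since $\Phi$ is Lipschitz and $\pi_s,\Gamma$ are continuous, \eqref{main} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Smoothing $C$ in its first coordinate, with bandwidth $a=h\bar u^\alpha$, changes it by $O(\min\{a,a^2/\bar u\})$. The first bound is the Lipschitz property. The second follows from Taylor's formula and $(H_1)$ when $a\le\bar u/2$, and from the first bound otherwise. Since $S_h$ is a product of two bounded one-coordinate operators,
\begin{equation}\label{bias}
\|S_hC-C\|=O(h^{1/(1-\alpha)})\ \text{ if }\alpha<\tfrac12,\qquad \|S_hC-C\|=O(h^2)\ \text{ if }\alpha\ge\tfrac12 .
\end{equation}
The bound $O(h^2)$ holds for every $\alpha$ when the second derivatives are bounded. Under either hypothesis, $\|B_{n,h}\|\to0$ uniformly in $h\le x_0n^{-2/7}$, for each fixed $x_0$. Inverting \eqref{main} near $t=q$ gives, in this range,
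\begin{equation}\label{inv}
w_n(h)=q-\kappa\sqrt h+\gamma nh^4+o(\sqrt h+nh^4)+\tO(n^{-1/4}).
\end{equation}
This proves \eqref{prof}. The function $\gamma x^4-\kappa\sqrt x$ has its unique minimum at $x=(\kappa/8\gamma)^{2/7}$, with value $-\frac78\kappa\sqrt x$.

It remains to show that $w_n(h)\ge q$ for $x_0n^{-2/7}\le h\le h_0$, if $x_0$ is large. We combine \eqref{up} and \eqref{and}. For $h\ge n^{-1/5}$ they give $\PP(T_{n,h}\le q)\to0$ uniformly. For smaller $h$, Proposition \ref{p1} yields
$$\PP(T_{n,h}\le q)\le e^{-c_0nh^4}(p+M\sqrt h)+O(n^{-1}).$$
Since $\sqrt h\le x_0^{-7/2}nh^4$, the right side is less than $p$ when $x_0$ and $n$ are large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
The operator $S_h$ commutes with the reflection of the square and preserves affine functions. So we may assume that $\Lambda$ is the tail limit of $C$ itself. Put $r=h^{1/(1-\alpha)}$. For $x,y>1$, as $h\to0$,
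$$\frac{(S_hC-C)(rx,ry)}r\longrightarrow\iint\Lambda(x-x^\alpha x',y-y^\alpha y')k(x')k(y')\,dx'dy'-\Lambda(x,y).$$
A tail copula is concave and homogeneous of degree one. If this limit vanished for all $x,y>1$, the equality case of Jensen's inequality would make $\Lambda$ locally affine on $(1,\infty)^2$, hence linear. As $0\le\Lambda\le\min(x,y)$, it would be zero. Together with \eqref{bias}, this shows that $\|B_{n,h}\|$ is of exact order $\sqrt n\,h^{1/(1-\alpha)}$ for $h\le h_0$.

Put $a_n=n^{-(1-\alpha)/2}\le n^{-2/7}$. By \eqref{dec} and the tightness of $\sqrt n\|\hat C_n-C\|$, we have $w_n(h)\ge q$ for $x_0a_n\le h\le h_0$ if $x_0$ is large. For $h\le x_0a_n$, the bounds \eqref{up} and \eqref{and} and Proposition \ref{p1} give
$$\PP(T_{n,h}\le t)\le\Phi(t)+O(\sqrt{a_n})+\tO(n^{-1/4}),$$
where (G.i) and (G.ii) replace Proposition \ref{p1} if $h<n^{-1/2}$. Since $w_n(0)=q+\tO(n^{-1/4})$, the upper bounds on the gain follow.

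For the lower bound let $\alpha>0$ and $h=xa_n$, with $x$ small. Then $\|B_{n,h}\|\le q/2$, so \eqref{inv} holds. Also $nh^4\le x^{7/2}\sqrt h$. Thus $w_n(0)-w_n(h)\ge\kappa\sqrt h/2$ for large $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t4}}]
Let $\lambda=\sqrt nh^2$ and $\Phi_n(t)=\PP(\|S_h\G+\lambda m\|_K\le t)$. These functions are log-concave and converge to the continuously differentiable function $\Phi$. Near $q$, their slopes therefore lie between two positive constants. By \eqref{up} and \eqref{low}, $\PP(T_{n,h}\le t)=\Phi_n(t)+\tO(n^{-1/4})$ near $q$.

By Proposition \ref{p2}, $\|\hat C_n-C\|\lesssim n^{-1/2}$. So on $K_{\delta_n/2}$ the first and second difference quotients have errors $\lesssim n^{-1/3}$ and $\lesssim n^{-1/6}$. Replacing them by the true derivatives changes the simulated maximum by $\tO(n^{-1/6})$. After this replacement, the conditional covariance of $S_h\hat\G$ differs from the covariance of $S_h\G$ by $\Delta\lesssim n^{-1/2}$.

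Let $\xi,\xi'$ be Gaussian vectors of dimension $d\ge2$ with the same mean, whose covariances differ entrywise by at most $\Delta$. Then, for $\eta>0$,
$$\PP(\max\xi_j\le t)\le\PP(\max\xi'_j\le t+2\eta)+M\Delta\eta^{-2}\log d .$$
This is \cite[Theorem 1 and display (10)]{CCK}, whose proof is unaffected by a common mean. Apply it in both directions with $\eta=n^{-1/6}$, including both signs at each grid point. Passing from the grid to $K$ costs $\tO(n^{-1/2})$ by (G.i).

Hence the conditional distribution function of the simulated maximum is $\Phi_n+\tO(n^{-1/6})$ near $q$. Both $\hat w_n(h)$ and $w_n(h)$ thus equal $\Phi_n^{-1}(p)+\tO(n^{-1/6})$, and the two assertions follow.
\end{proof}

\appendix
\section{Proof of Proposition \ref{p1}}

In the range considered, every positive power of $h$ dominates the logarithmic factors. Distances are measured in the maximum norm. In this appendix $\tau$ is the maximizer of $|\G|$ on $K$. We put
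$$r=h^{3/4},\qquad r_0=h^{4/5},\qquad \eta=h^{1/40},\qquad J=[t,t+\eta],$$
and $D=\|\G\|_K-\|S_h\G\|_K$, so that $D\lesssim\sqrt h$. Steps 1 to 4 prove that
\begin{equation}\label{goal}
\E[D;\|\G\|_K\in J]=(\rho+o(1))\sqrt h\;\E[s(\tau);\|\G\|_K\in J]+\tO(h^{11/20}).
\end{equation}
Step 5 removes the averaging over $J$.

\medskip\noindent\textbf{Step 1. Near maximizers are close together.}
Let
$$\mathcal N(e)=\{z\in K:|\G(z)|\ge\|\G\|_K-e\}.$$
We claim that, for $1/n\le d\le1$,
\begin{equation}\label{near}
\PP(\operatorname{diam}\mathcal N(e)>d)\lesssim e/\sqrt d .
\end{equation}
Let $\theta_j$ be the trapezoidal function equal to $1$ on $[jd/4,(j+1)d/4]$ and to $0$ outside $[(j-1)d/4,(j+2)d/4]$. Put $f_j=\theta_j(u)\chi_{\delta_n}$. Then $\sum_jf_j\le2$ and $\nu(f_j)\lesssim1/d$.

For a continuous function $\omega$, let $D_j(\omega)$ be the value of $f_j\operatorname{sign}\omega$ at a measurably chosen maximizer of $|\omega|$ on $K$. With $x=2e$, convexity gives
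$$D_j(\G+xf_j)-D_j(\G-xf_j)\ge\frac{\|\G+xf_j\|_K+\|\G-xf_j\|_K-2\|\G\|_K}{x}\ge0 .$$
Suppose that some $z\in\mathcal N(e)$ differs from $\tau$ by more than $d/2$ in the first coordinate. Then $f_j(\tau)=1$ and $f_j(z)=0$ for some $j$, and for this $j$ the middle term is at least $(x-e)/x=1/2$. By (G.iii), the probability of this event is at most
$$2\sum_j\E\big[D_j(\G)(L_{xf_j}-L_{-xf_j})\big]\le8\,\E\max_j\sinh(x|I(f_j)|).$$
This is $\lesssim e/\sqrt d$ when $x^2\max_j\nu(f_j)\log n\le1$. Otherwise \eqref{near} is trivial. The second coordinate is treated in the same way.

Lay down a square grid of mesh $r$. Let $\mathcal E$ be the event on which
\begin{itemize}
\item $\operatorname{diam}\mathcal N(h^{1/4})\le\sqrt r$ and $\operatorname{diam}\mathcal N(h^{9/20})\le r_0$;
\item $\tau$ is at distance at least $5r_0$ from the grid lines;
\item $\|\G\|_K$ is at distance at least $h^{1/4}$ from the endpoints of $J$.
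\end{itemize}
By averaging over translations, we can choose a nonrandom grid for which the second condition fails with probability at most $20r_0/r$. With \eqref{near} and (G.ii), we obtain
\begin{equation}\label{good}
\PP(\mathcal E^c)\lesssim h^{1/20}.
\end{equation}
For a cell $Q\subset K$, let $\xi_Q$ be the indicator of
$$\{\tau\in Q,\ \G(\tau)>0,\ \|\G\|_K\in J\}.$$
By \eqref{bd}, the cells not contained in $K$ contribute negligibly. By symmetry, the left side of \eqref{goal} is $2\sum_Q\E[\xi_QD]$, up to a negligible term.

\medskip\noindent\textbf{Step 2. The field is additive on a cell.}
Let $z_Q=(u_Q,v_Q)$ be the lower left corner of $Q$, and let $\sigma_j^2=C_j(1-C_j)(z_Q)$. Put
$$e_Q=\frac{\I\{V\le v_Q\}-C_1(U,v_Q)}{\sqrt{C_1(1-C_1)(U,v_Q)}},\qquad A_1(x)=W\big(\I\{u_Q<U\le u_Q+x\}\,e_Q\big).$$
Since $\E(e_Q\mid U)=0$ and $\E(e_Q^2\mid U)=1$, the process $A_1$ is a standard Brownian motion on $[0,r]$. Define $A_2$ by exchanging the coordinates.

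Let $0\le x\le r$ and $|v-v_Q|\le2\sqrt r$. Then
$$g_{(u_Q+x,v)}-g_{(u_Q,v)}=\I\{u_Q<U\le u_Q+x\}\big(\I\{V\le v\}-C_1(u_Q,v)\big)+\tO(r).$$
Replacing the bracket by $\sigma_1e_Q$ creates two errors. One is the indicator of a rectangle of mass $\lesssim r^{3/2}$. The other is $\tO(\sqrt r)$ on a strip of mass at most $r$. By (G.i), uniformly in such $x$ and $v$,
\begin{equation}\label{loc1}
\G(u_Q+x,v)=\G(u_Q,v)+\sigma_1A_1(x)+\tO(r^{3/4}).
\end{equation}
Combining this with its analogue in the other coordinate gives, on $Q$,
\begin{equation}\label{loc2}
\G(u_Q+x,v_Q+y)=\G(z_Q)+\sigma_1A_1(x)+\sigma_2A_2(y)+\tO(h^{9/16}).
\end{equation}

For a Brownian motion $A$ on $[0,r]$ with maximizer $\theta$, and for $0<a\le h$, put
$$\ell_a(A)=A(\theta)-\max_{|x-\theta|\le r_0}\int A(x-ay)k(y)\,dy$$
if $\theta\in[4r_0,r-4r_0]$, and $\ell_a(A)=0$ otherwise. Then $0\le\ell_a(A)\lesssim\sqrt h$. Let $\theta_j$ now denote the maximizer of $A_j$, and put $a_1=hb(u_Q)$ and $a_2=hb(v_Q)$.

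Suppose that $\mathcal E$ holds and $\xi_Q=1$. By \eqref{loc2}, the point $z_Q+(\theta_1,\theta_2)$ belongs to $\mathcal N(h^{9/20})$. So does every maximizer of $|S_h\G|$ on $K$. Hence $\theta_j\in[4r_0,r-4r_0]$, and $|S_h\G|$ is maximized within distance $r_0$ of $z_Q+(\theta_1,\theta_2)$, where $S_h\G>0$. On $Q$, the two bandwidths differ from $a_1,a_2$ by $\tO(hr)$, so freezing them costs $\tO(\sqrt{hr})$. Therefore \eqref{loc2} gives
\begin{equation}\label{D}
D=\sigma_1\ell_{a_1}(A_1)+\sigma_2\ell_{a_2}(A_2)+\tO(h^{9/16}).
\end{equation}

\medskip\noindent\textbf{Step 3. The loss for one Brownian motion.}
Let $\mathcal A$ be the $\sigma$-field generated by $\theta$, $A(\theta)$ and $A(r)$. We claim that
\begin{equation}\label{bes}
\E[\ell_a(A)\mid\mathcal A]=(\rho+o(1))\sqrt a,
\end{equation}
uniformly in $a\le h$ and on the event where $\theta\in[4r_0,r-4r_0]$ and $|A(\theta)|+|A(r)|\le\sqrt r\log n$. The last condition fails with negligible probability.

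Given $\mathcal A$, the two processes $a^{-1/2}\{A(\theta)-A(\theta\pm ax)\}$, $x\ge0$, are independent three-dimensional Bessel bridges started at $0$ \cite[Proposition 2]{AGP}. A bridge of duration $T$ ending at $\mu T$ can be written as
$$(1-x/T)\,|\mathbf W(x')+\mu x'\mathbf e|,\qquad x'=x/(1-x/T),$$
where $\mathbf W$ is a Brownian motion in $\mathbb R^3$ and $\mathbf e$ is a unit vector. In our case $T\ge4r_0/a\to\infty$ and $\mu\lesssim\sqrt{hr}/r_0\to0$. So the bridges converge locally uniformly to the two halves of $R$.

Only times $x\le T/2$ enter $\ell_a$, and at those times the bridge is at least $\frac12|\mathbf W(x')+\mu x'\mathbf e|$. Fix a ball. The expected time that $\mathbf W(x')+\mu x'\mathbf e$ spends in it after time $x_0$ is $O(x_0^{-1/2})$, uniformly in $\mu$. By the strong Markov property, the probability of visiting a smaller concentric ball after $x_0$ is also $O(x_0^{-1/2})$, uniformly in $0\le\mu\le1$.

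Thus the minimum of the smoothed bridges is attained in a tight range, and $\ell_a/\sqrt a$ converges in conditional law to $\min_x\int R(x-y)k(y)dy$. It is at most the maximum of the bridges over $[0,1]$, which is bounded in $L^2$. This proves \eqref{bes}.

\medskip\noindent\textbf{Step 4. Resampling.}
We must show that selecting the winning cell, and the level of the maximum, does not distort \eqref{bes}. Fix $Q$. Let $A_1'$ have the conditional law of $A_1$ given $\mathcal A$, and be conditionally independent of $W$. We have $\E[\G(z)\mid A_1]=\int_0^r\phi_z\,dA_1$, where
\begin{align*}
\phi_z(x)&=\big(\I\{u_Q+x\le u\}-C_2(z)\big)\vartheta_v(x),\\
\vartheta_v(x)&=\E[\I\{V\le v\}e_Q\mid U=u_Q+x].
\end{align*}
Explicitly, with $u'=u_Q+x$,
$$\vartheta_v(x)=\frac{C_1(u',v\wedge v_Q)-C_1(u',v)C_1(u',v_Q)}{\sqrt{C_1(1-C_1)(u',v_Q)}}.$$
This function is Lipschitz in $(x,v)$ with constant $\tO(1)$, and $\vartheta_{v_Q}(0)=\sigma_1$. On $K$ define
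$$\G'(z)=\G(z)+\int_0^r\phi_z\,d(A_1'-A_1).$$
Since $\G-\E[\G\mid A_1]$ is independent of $(A_1,A_1')$, the pairs $(\G,A_1)$ and $(\G',A_1')$ are exchangeable.

The difference $A_1'-A_1$ is $\tO(\sqrt r)$ and vanishes at $0$ and $r$. Extend it by zero. Integration by parts gives
$$\G'(u,v)-\G(u,v)=\vartheta_v(0)\,(A_1'-A_1)(u-u_Q)+\tO(r^{3/2}).$$
Write $I_Q=(u_Q,u_Q+r)$. This formula has three consequences.
\begin{itemize}
\item[(a)] $\|\G'-\G\|_K\lesssim\sqrt r$.
\item[(b)] $|\G'-\G|\lesssim r^{3/2}$ when $u\notin I_Q$.
\item[(c)] If $|v-v_Q|\le2\sqrt r$, then $\sup_{u\in I_Q}\G'(u,v)=\sup_{u\in I_Q}\G(u,v)+\tO(r^{3/4})$.
\end{itemize}
For (c), note that by \eqref{loc1} we have $\G'(u_Q+x,v)=\G(u_Q,v)+\sigma_1A_1'(x)+\tO(r^{3/4})$, and that $\max A_1'=\max A_1$.

Let $\xi_Q'$ be the indicator $\xi_Q$ computed from $\G'$. We show that $\xi'_Q=1$ on $\mathcal E\cap\{\xi_Q=1\}$, outside a negligible event. Let $z=(u,v)$ maximize $|\G'|$ on $K$. By (a), $\|\G'\|_K\in J$ and $z\in\mathcal N(h^{1/4})$. So $z$ is within $\sqrt r$ of $\tau$, and $\G'(z)>0$ by (G.i) and (a). By (c) along the row of $\tau$,
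$$\G'(z)\ge\|\G\|_K-\tO(r^{3/4}).$$
If $u\notin I_Q$, then (b) puts $z$ in $\mathcal N(h^{9/20})$. This is impossible, because that set lies in the interior of $Q$. So $u\in I_Q$. By (c), some point with second coordinate $v$ lies in $\mathcal N(h^{9/20})$. Hence $z\in Q$, as required.

By exchangeability and \eqref{good},
$$\sum_Q\E|\xi_Q-\xi_Q'|=2\sum_Q\PP(\xi_Q=1,\xi'_Q=0)\lesssim h^{1/20}.$$
Also
$$\E[\xi_Q'\ell_{a_1}(A_1)]=\E[\xi_Q\ell_{a_1}(A_1')]=\E\big[\xi_Q\,\E(\ell_{a_1}(A_1)\mid\mathcal A)\big].$$
Since $\ell_{a_1}\lesssim\sqrt h$, these two displays, with \eqref{bes} and \eqref{good}, give
$$\sum_Q\sigma_1\E[\xi_Q\ell_{a_1}(A_1)]=(\rho+o(1))\sum_Q\sigma_1\sqrt{a_1}\,\E\xi_Q+\tO(h^{11/20}).$$
The same holds for $A_2$. On $\{\xi_Q=1\}$ we have $\sigma_1\sqrt{a_1}+\sigma_2\sqrt{a_2}=\sqrt h\,\{s(\tau)+\tO(r)\}$. Together with \eqref{D} and \eqref{good}, this proves \eqref{goal}.

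\medskip\noindent\textbf{Step 5. A fixed level.}
Put $\Delta(t)=\PP(\|S_h\G\|_K\le t)-\PP(\|\G\|_K\le t)$. Use \eqref{split} with $\delta=\delta_n$. On $K$ we have $S_h\G=S_h\Y+Z$, and $\max_K(\pm S_h\Y)=y_\pm-d_\pm$ with $d_\pm\lesssim\sqrt h$. Conditioning on $\Y$,
$$\Delta(t)=\E\Big[\{\Psi(t-y_++d_+)-\Psi(y_--d_--t)\}_+-\{\Psi(t-y_+)-\Psi(y_--t)\}_+\Big].$$
The integrand is $\lesssim\sqrt h$. Suppose that $|y_++y_--2t|>3\eta$, which fails with probability $O(\eta)$ by (G.ii). Then, as a function on $J$, the integrand either vanishes or equals the same expression without positive parts. In the latter case its derivative is $\lesssim\sqrt h$. Hence $\Delta(t')-\Delta(t)\lesssim\eta\sqrt h$ for $t'\in J$.

By Fubini's theorem, $\int_J\Delta=\E[D;\|\G\|_K\in J]+\tO(h)$. Indeed, the two integrands agree unless $\|\G\|_K$ is within $|D|$ of an endpoint of $J$. Now \eqref{goal}, \eqref{bd} and Lemma \ref{l1} give
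$$\Delta(t)=(\rho+o(1))\sqrt h\;\frac1\eta\int_J\pi_s+\tO(h^{21/40})=\{\rho\,\pi_s(t)+o(1)\}\sqrt h .$$
Finally $\PP(\|\G\|_K\le t)-\Phi(t)$ is negligible by \eqref{bd}. \qed

\section{Proof of Proposition \ref{p2}}

The first step adapts Stute's representation, in the form of \cite[Proposition 4.2]{Se}, to our probability bounds. The second uses the classical device of cutting the square into strips. Let $\B_n$ be the empirical process of the points $(U_i,V_i)=(F(X_i),G(Y_i))$.

\medskip\noindent\textbf{Step 1. Linearization.}
Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity, gives
\begin{equation}\label{mod}
|\B_n(z)-\B_n(z')|\lesssim|z-z'|^{1/2}+n^{-1/2}\quad\text{simultaneously for all }z,z'.
\end{equation}
Let $u_n,v_n$ be the marginal empirical quantiles of orders $u,v$. Then
$$\sqrt n(\hat C_n-C)(u,v)=\B_n(u_n,v_n)+\sqrt n\{C(u_n,v_n)-C(u,v)\}+O(n^{-1/2}).$$
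By \eqref{mod}, we have $u_n-u\lesssim n^{-1/2}$ and
$$\sqrt n(u_n-u)=-\B_n(u,1)+\tO(n^{-1/4})\lesssim\bar u^{1/2}+n^{-1/4}.$$
On the rectangle spanned by $(u,v)$ and $(u_n,v_n)$, the function $C_1$ varies by $\tO(\min\{1,n^{-1/2}/\bar u\})$, by $(H_1)$. The product of the last two bounds is $\lesssim n^{-1/4}$. The same holds in $v$. By the mean value theorem, uniformly on the square,
$$\sqrt n(\hat C_n-C)=\B_n-C_1\B_n(u,1)-C_2\B_n(1,v)+\tO(n^{-1/4}).$$
It therefore suffices to construct $\B$ with $\|\B_n-\B\|\lesssim n^{-1/4}$.

\medskip\noindent\textbf{Step 2. Coupling.}
By \cite{KMT}, a uniform sample of size $j$ can be coupled with a Brownian bridge as follows. The supremum distance between its centred counting process and $\sqrt j$ times the bridge exceeds $M\log j+x$ with probability at most $Me^{-c_0x}$.

Cut the square into $L=\lceil\sqrt n\rceil$ vertical strips of equal width. Let $n_i$ be the number of points in strip $i$, and let
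$$F_i(v)=L\int_{(i-1)/L}^{i/L}C_1(x,v)\,dx$$
be the distribution function of $V$ in that strip. First couple the counts with a bridge $\beta_0$, whose increment over strip $i$ we call $\Delta_i$, so that
$$\max_l\Big|\sum_{i\le l}(n_i-n/L-\sqrt n\Delta_i)\Big|\lesssim1.$$
Given the counts and $\beta_0$, couple the $V$-values in each strip, independently over strips, with a bridge $\beta_i$. Then draw the $U$-values from their conditional laws. The errors
$$e_i(v)=\#\{\text{points in strip }i\text{ with }V\le v\}-n_iF_i(v)-\sqrt{n_i}\,\beta_i(F_i(v))$$
are conditionally independent and centred, with subexponential norm $O(\log n)$. The bridges $\beta_0,\dots,\beta_L$ are independent. The process
$$\B(l/L,v)=\sum_{i\le l}\big\{F_i(v)\Delta_i+L^{-1/2}\beta_i(F_i(v))\big\}$$
has the covariance of a $C$-Brownian bridge, and we extend it to such a bridge on the whole square. Now
\begin{multline*}
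\sqrt n(\B_n-\B)(l/L,v)=\sum_{i\le l}e_i(v)+\sum_{i\le l}\big(\sqrt{n_i}-\sqrt{n/L}\big)\beta_i(F_i(v))\\
+\sum_{i\le l}F_i(v)\big(n_i-n/L-\sqrt n\Delta_i\big).
\end{multline*}
Since $\sqrt{n_i}-\sqrt{n/L}\lesssim1$, the first two sums are $\lesssim\sqrt L$ by Bernstein's inequality. By $(H_1)$, $\sum_i|F_{i+1}(v)-F_i(v)|=O(\log n)$, so summation by parts shows that the third sum is $\lesssim1$. Thus $\B_n-\B\lesssim n^{-1/4}$ on the grid of mesh $1/L$. Within a cell of this grid both processes oscillate by $\tO(n^{-1/4})$, by \eqref{mod} and (G.i). \qed

\end{document}
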